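\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Lc}{\mathcal L}
\newcommand{\ux}{\underline x}
\newcommand{\Gl}{\Gamma_{\mathrm{liq}}}
\newcommand{\Gi}{\Gamma_{\mathrm{iss}}}

\title{Bank capital structure without concavity: optimal recapitalization and liquidation under Basel III constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solvency rule limits a bank's investment when its equity is thin, so waiting for the distress boundary before raising capital has a cost. We solve the dividend, investment and equity-issuance problem of Bayraktar, Chevalier, Ly Vath and Wang for all parameters satisfying their well-posedness condition, with a strictly positive distress threshold. We also allow several risky assets, finitely many linear ratio constraints, and a fixed issuance cost per unit of deposits. The value function is convex and then concave. The optimal policy has at most five regions, in the order liquidate, wait, issue, wait, pay dividends, and all five can occur together. The main theorem of those authors asserts a single dividend region and issuance only at the distress boundary. We prove that it fails at their baseline parameters. For a bank worth operating at some capital level, that rule is optimal for all issuance costs if and only if the distress boundary maximizes an explicit excess-earnings function. We also determine the distress thresholds that shareholders would choose, and show that higher issuance costs lower the recapitalization trigger as long as it lies above the boundary and the bank continues to issue.
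\end{abstract}

\noindent{\bf Keywords:} bank capital, Basel III, optimal dividends, singular and impulse control, early recapitalization, voluntary liquidation, free boundaries.

\section{Introduction}

Equity serves a regulated bank in two ways. It absorbs losses, and it determines how much the bank is allowed to invest. The first role suggests that costly equity issues should be postponed for as long as possible. The second works against postponement, because a poorly capitalized bank forgoes returns while it waits. The timing of recapitalization depends on which effect is stronger.

In this paper we settle this question in the model of Bayraktar, Chevalier, Ly Vath and Wang \cite{BCLW}. There a bank chooses dividends, equity issues and a risky position under a solvency ratio and a liquidity coverage ratio. It must issue or close when its asset-to-deposit ratio $y$ falls to a level $\underline y>1$. Theorem 3.1 of \cite{BCLW} states that the dividend region is a half-line and that equity is issued, if ever, only at $\underline y$. We call this the \emph{boundary rule}. It is deduced from concavity of the value function \cite[Proposition 3.3]{BCLW}. We show that concavity and the boundary rule both fail in general, and we find the policy that replaces the rule.

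Boundary rules have a long history. Barrier dividends appear in \cite{JS}. L{\o}kka and Zervos \cite{LZ} proved that a firm with Brownian surplus either never issues or issues whenever its surplus is exhausted; see \cite{DMRV,BCW11} for corporate finance models and \cite{BLWY} for banks under leverage regulation. Extensions to general diffusions, such as \cite{ZY} and the recent \cite{GMRR}, assume that the slope of the drift does not exceed the discount rate. A solvency ratio typically violates this assumption, since one unit of equity supports many units of risky assets. Early issuance is known to arise from financing conditions that change over time \cite{BCW13,XXZ}, and costly issuance coexists with default in the jump-diffusion leverage model of \cite{BWY}. In our setting costs are constant in time and shocks are continuous.

Mathematically, the closest work is that of Pierre, Villeneuve and Warin \cite[Sections 3--4]{PVW}. For a firm with a credit line, constant volatility and no equity issuance, they obtain a convex--concave value function and a liquidation interval. We borrow their method of solving the equation backward from a trial dividend barrier and comparing solutions as the barrier moves. Here the equation is nonlinear, because drift and volatility are both controlled. In addition, issuance creates a nonlocal obstacle that competes with liquidation. We obtain three results.

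First, Theorem \ref{main} gives the value function and an optimal strategy under the well-posedness condition of \cite{BCLW} alone. In increasing order of capital, the bank liquidates, waits, issues, waits, and pays dividends, where some regions may be absent. The thresholds come from at most two monotone scalar equations, each with a unique root. The post-issuance target is unique, and the value function is $C^1$ everywhere. The theorem also covers several risky assets and a fixed issuance cost proportional to deposits.

Second, we determine when the boundary rule can be used. Let $g$ be the largest drift of equity that regulation permits, net of discounting, and suppose that $g$ is positive somewhere. The rule holds for all issuance costs exactly when the distress boundary maximizes $g$ (Theorem \ref{criterion}). At the baseline parameters of \cite{BCLW}, where $\underline y=1.02$, we prove that the bank issues at once on the whole interval $1.02\le y\le1.08$ (Proposition \ref{baseline}). When the deposit rate exceeds the risk-free rate, the dividend region can be disconnected and all five regions can be present (Proposition \ref{five}).

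Third, we answer analytically two questions that \cite{BCLW} explores numerically. We describe the bank's best responses when it may choose its own distress threshold above a given floor. We also prove that, while recapitalization remains optimal, its trigger is monotone in each issuance cost.

The thresholds are determined through an ordinary differential equation and are not in closed form. The optimal strategy is constructed as a weak solution; on a prescribed probability space we construct $\varepsilon$-optimal strategies. We do not treat jumps or the degenerate threshold $\underline y=1$.

Section \ref{model} sets out the problem. Section \ref{strategies} states the solution and the criterion for the boundary rule. Section \ref{sensitivity} treats the baseline parameters, delegation and issuance costs. All proofs are in Section \ref{appendix}.

\section{Balance-sheet dynamics, ratio constraints, and the shareholders' problem}\label{model}

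We use the equity-to-deposit ratio $x=y-1$, with state space $I=[\ux,\infty)$, where $\ux=\underline y-1>0$. Taking deposits as num\'eraire reduces the balance-sheet problem to this one variable \cite[Proposition 2.1]{BCLW}, and we start from the reduced problem.

Let $r$ be the risk-free rate, $r_L$ the deposit rate, $\mu_L$ the drift of deposits, $\rho$ the discount rate, and $\rho_L=\rho-\mu_L$. There are $n$ risky assets with excess returns $m\in\R^n$. The vector $u$ of risky holdings per unit of deposits must belong to
\[
U(x)=\{u\in\R^n_+:\ \alpha_j\cdot u\le x+e_j,\ j=1,\dots,J\},\qquad \alpha_j\in\R_+^n,\quad e_j\ge0.
\]
Every asset has a positive weight in some constraint, so $U(x)$ is compact. Moreover,
\begin{equation}\label{Ucont}
U(x)\subset U(x')\subset (x'/x)\,U(x)\qquad\text{for }0<x\le x'.
\end{equation}
Between equity issues the state follows
\[
dX_t=b(X_t,u_t)\,dt+u_t\cdot dN_t-\sigma_LX_t\,dW_t-dZ_t,\qquad
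b(x,u)=r-r_L+(r-\mu_L)x+m\cdot u.
\]
Here $Z$ denotes cumulative dividends, $\sigma_L>0$, and $(N,W)$ is a driftless $(n+1)$-dimensional Brownian motion with nonsingular covariance, with $W$ standard. The variance rate $\Sigma(x,u)$ of $u\cdot N-\sigma_LxW$ is a positive definite quadratic form in $(x,u)$.

An issue of size $\xi$ moves the state from $x$ to $z=(1-\kappa)x+(1-\kappa')\xi-\kappa_f$, which must exceed $x$. It costs shareholders $\xi-\kappa x$. The parameters $\kappa,\kappa'\in(0,1)$ are the dilution and proportional costs, and $\kappa_f\ge0$ is the fixed cost. In terms of $z$, the cost is
\[
C(x,z)=k(z-x)+\delta x+\phi,\qquad k=\frac1{1-\kappa'},\quad \delta=k\kappa\kappa',\quad \phi=k\kappa_f.
\]
We put $k_0=k-\delta$ and note that $1<k_0<k$.

A strategy consists of a progressively measurable $u$ with $u_t\in U(X_t)$, an adapted nondecreasing c\`adl\`ag $Z$ with $Z_{0-}=0$, and issues at stopping times $\tau_i\uparrow\infty$. The state must remain in $I$. If it is at $\ux$ and no issue is made, the bank is liquidated and shareholders receive $\ux$. We call this time $T$. Discounted dividends and discounted issuance costs must be integrable. With $C_i$ the cost of the $i$th issue, the value function is
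\[
v(x)=\sup\E_x\Big[\int_{[0,T]}e^{-\rho_Lt}dZ_t-\sum_{\tau_i\le T}e^{-\rho_L\tau_i}C_i+e^{-\rho_LT}\ux\Big].
\]
To \emph{liquidate at $x$} means to pay out $x-\ux$ and close, which yields $x$. We let the filtered probability space be part of the strategy. Theorem \ref{main} shows that fixing it, as \cite{BCLW} does, gives the same value.

The problem of \cite{BCLW}, which we call the \emph{one-asset model}, is the case
\begin{equation}\label{one}
\begin{gathered}
n=1,\qquad m=\mu-r,\qquad \Sigma(x,u)=\sigma^2u^2-2c\sigma\sigma_Lux+\sigma_L^2x^2,\qquad \kappa_f=0,\\
U(x)=[0,\bar u(x)],\qquad \bar u(x)=\min\Big(\frac{x}{a_1},\frac{x+1-a_2}{a_3}\Big),
\end{gathered}
\end{equation}
with $\sigma>0$, $|c|<1$ and $a_1,a_2,a_3\in(0,1)$. The risky fraction used there is $\pi=u/(1+x)$. The optional leverage cap $\pi\le1$ is one more constraint of our form.

\section{Characterization of the optimal policy}\label{strategies}

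\subsection{Analytical properties of the candidate value functions}

Define the operators
\[
\Lc^uf=\tfrac12\Sigma(x,u)f''+b(x,u)f',\qquad \Hc f(x)=\sup_{z>x}\{f(z)-C(x,z)\},
\]
and the functions
\[
b^*(x)=\max_{u\in U(x)}b(x,u),\qquad g(x)=b^*(x)-\rho_Lx.
\]
We call $g$ the \emph{excess earnings}. It is concave on $(0,\infty)$ because the graph of $U$ is convex.

\begin{Assumption}\label{ass}
Throughout, $\rho_L>0$ and $g(x)\to-\infty$ as $x\to\infty$.
\end{Assumption}

In the one-asset model this reads $\rho>\max\big(\mu_L,\ r+(\mu-r)^+/\max(a_1,a_3)\big)$, which is Assumption 3.1 of \cite{BCLW}. Let $\check x\le\hat x$ be the smallest and largest maximizers of $g$ on $I$. Almost everywhere, $g'>0$ on $(\ux,\check x)$, $g'=0$ on $(\check x,\hat x)$, and $g'<0$ on $(\hat x,\infty)$.

Where $f'\ge0$, the equation $\rho_Lf=\max_{u\in U(x)}\Lc^uf$ is equivalent to
\begin{equation}\label{ode}
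f''=F(x,f,f'),\qquad F(x,a,p)=\min_{u\in U(x)}\frac{2\,(\rho_La-b(x,u)p^+)}{\Sigma(x,u)}.
\end{equation}
By \eqref{Ucont}, $F$ is continuous. It is Lipschitz in $(a,p)$, locally uniformly in $x>0$. Initial value problems for \eqref{ode} therefore have unique $C^2$ solutions on $(0,\infty)$, which depend continuously on the data.

For a trial barrier $d\ge\hat x$, let $w_d$ be the $C^1$ function on $I$ that solves \eqref{ode} on $[\ux,d]$ and satisfies
\[
w_d(x)=x+g(d)/\rho_L\qquad\text{for }x\ge d.
\]
These functions do not depend on the issuance costs.

\begin{Proposition}[Shape and ordering]\label{shape}
Each $w_d$ is $C^2$, and the following hold.
\begin{enumerate}
\item[(i)] If $d>\hat x$, there is $\iota_d\in[\ux,\check x]$ such that $w_d''>0$ on $[\ux,\iota_d)$ and $w_d''<0$ on $(\iota_d,d)$.
\item[(ii)] $w_{\hat x}'\le1$ on $I$, with strict inequality on $[\ux,\check x)$.
\item[(iii)] If $\hat x\le d<d'$, then $w_{d'}<w_d$ on $I$ and $w_{d'}'>w_d'$ on $[\ux,d')$.
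\end{enumerate}
\end{Proposition}

We raise $d$ until $w_d$ touches the payoff of liquidation or the payoff of issuance. The two gaps are
\[
\Gl(d)=\min_{\ux\le x\le d}\{w_d(x)-x\},\qquad
\Gi(d)=\min_{\ux\le x\le z\le d}\{w_d(x)-w_d(z)+C(x,z)\}.
\]
Since $w_d'=1<k$ beyond $d$, they equal $\inf_I(w_d-x)$ and $\inf_I(w_d-\Hc w_d)$.

\begin{Proposition}[The dividend barrier]\label{barrier}
Suppose $\max_Ig>0$. The function $\Gamma=\min(\Gl,\Gi)$ is continuous and nonincreasing on $[\hat x,\infty)$ and has exactly one zero $x^*$. Moreover, $x^*>\hat x$ and $g(x^*)>0$.
\end{Proposition}

\subsection{Optimal dividend, issuance and liquidation strategies}

The liquidation, issuance and dividend regions are
\[
\Qc=\{x\in I:v(x)=x\},\qquad \Kc=\{x\in I:v(x)=\Hc v(x)\},\qquad \Dc=\overline{\operatorname{int}\{v'=1\}}.
\]
The last two are defined as in \cite{BCLW}.

\begin{Theorem}[Optimal policy]\label{main}
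Let Assumption \ref{ass} hold. If $\max_Ig\le0$, then $v(x)=x$ and immediate liquidation is optimal. Otherwise put $w=w_{x^*}$ and $\iota=\iota_{x^*}$. Then the following hold.
\begin{enumerate}
\item[(i)] \textbf{Liquidation regime.} Suppose $\Gi(x^*)>0$, and let $\ell=\inf\{x\in I:w'(x)>1\}$. Then $\Kc=\emptyset$, $\Qc=[\ux,\ell]$, and $v=w$ on $[\ell,\infty)$.

\item[(ii)] \textbf{Recapitalization regime.} Suppose $\Gi(x^*)=0$. The equation $w'=k$ has a unique solution $x_p$ in $(\iota,x^*)$. Let
\[
s=\inf\{x\in I:w'(x)>k_0\},\qquad \Lambda(x)=w(x_p)-C(x,x_p).
\]
Then $v=w$ on $[s,\infty)$ and $v=\Lambda$ on $\Kc$. The point $x_p$ is the unique optimal target from every point of $\Kc$. Below $s$ there are two possibilities.
\begin{enumerate}
\item[(a)] If $\Lambda(\ux)\ge\ux$, then $\Kc=[\ux,s]$ and $\Qc\subset\{\ux\}$.
\item[(b)] If $\Lambda(\ux)<\ux$, let $f_t$ be the solution of \eqref{ode} tangent to the line $\Lambda$ at $t$. There is a unique $s_0\in(\ux,s]$ with $\min_{\ux\le x\le s_0}\{f_{s_0}(x)-x\}=0$. The minimum is attained at a single point $\ell<s_0$, and
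\[
\Qc=[\ux,\ell],\qquad v=f_{s_0}\text{ on }[\ell,s_0],\qquad \Kc=[s_0,s].
\]
\end{enumerate}

\item[(iii)] \textbf{Shape.} The function $v$ is $C^1$ on $I$, and $C^2$ except possibly at $\ell$, $s_0$ and $s$. It is convex on $[\ux,\iota]$ and concave on $[\iota,\infty)$. We have $\Dc=\Qc\cup[x^*,\infty)$ if $\Qc$ has positive length, and $\Dc=[x^*,\infty)$ otherwise.

\item[(iv)] \textbf{Strategy.} It is optimal to issue up to $x_p$ on $\Kc$, to liquidate on $\Qc\setminus\Kc$, to pay out any excess over $x^*$ and reflect the state there, and otherwise to hold a Borel maximizer $u^*(x)$ of $\Lc^uv(x)$ over $U(x)$. The value is the same on every fixed filtered probability space carrying $(N,W)$.
\end{enumerate}
\end{Theorem}

The conditions $\rho_Lv(x^*)=b^*(x^*)$ and $v'(x_p)=1/(1-\kappa')$ agree with those found in \cite{BCLW} for the upper barrier and the target. The difference lies at low capital. Case (ii)(b) describes a bank that is too weak to rescue on $(\ell,s_0)$ but still worth running. If it falls to $\ell$, it closes. If it \emph{recovers} to $s_0$, it raises equity and never closes afterwards. A single optimal strategy thus leads to liquidation on some paths and to perpetual recapitalization on others, in contrast with the alternative of \cite{LZ}.

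\begin{Remark}
Where $v''>0$, the map $u\mapsto\Lc^uv$ is strictly convex, so $u^*(x)$ is a vertex of $U(x)$. Where $v''<0$, the maximizer is unique. In the one-asset model it is then the projection of $c\sigma_Lx/\sigma-(\mu-r)v'/(\sigma^2v'')$ onto $[0,\bar u(x)]$.
\end{Remark}

\subsection{Validity of the boundary rule}

Define the \emph{trigger} $x_\circ$ to be $\ell$ in the liquidation regime and $s$ in the recapitalization regime. It is the level at which a bank that starts well capitalized first issues or closes. Always $x_\circ\le\iota\le\check x$. By Theorem \ref{main}, the boundary rule
\[
\Dc=[x^*,\infty),\qquad \Kc\subset\{\ux\}
\]
holds if and only if $x_\circ=\ux$. If $x_\circ>\ux$, then $x_\circ<\iota$ and $v$ is strictly convex on $(x_\circ,\iota)$.

\begin{Theorem}[Criterion for the boundary rule]\label{criterion}
Suppose $\max_Ig>0$.
\begin{enumerate}
\item[(i)] If $\check x=\ux$, then $v$ is concave and the boundary rule holds, for all issuance costs.
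\item[(ii)] If $\check x>\ux$, fix $\kappa$ and let $(\kappa',\kappa_f)\to(0,0)$. Then eventually $\Kc=[\ux,s]$ with $s>\ux$. Moreover, $s\to\check x$ and $x^*\to\hat x$.
\end{enumerate}
Hence the boundary rule holds for all issuance costs if and only if $\ux$ maximizes $g$ on $I$.
\end{Theorem}

In the one-asset model, $g(x)=r-r_L-(\rho-r)x+(\mu-r)^+\bar u(x)$. The condition $\check x>\ux$ becomes
\begin{equation}\label{explicit}
r+\frac{\mu-r}{a_1}>\rho\qquad\text{and}\qquad \underline y<\frac{a_3-a_1a_2}{a_3-a_1}.
\end{equation}
Under Assumption \ref{ass}, the first inequality forces $a_1<a_3$. It says that fully levered equity earns more than shareholders require. The second says that solvency is the binding constraint at the distress boundary. Neither involves the volatilities.

The next result shows that the number of regions in Theorem \ref{main} cannot be reduced.

\begin{Proposition}[Five regions]\label{five}
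In the one-asset model, suppose $r<r_L$ and $\sup_{x>0}g(x)>0$. There is $\varepsilon>0$ such that the following hold for all $\ux\in(0,\varepsilon)$ and $\kappa\in(0,1)$.
\begin{enumerate}
\item[(i)] The boundary rule fails for every $\kappa'\in(0,1)$.
\item[(ii)] There is $\kappa'_c\in(0,1)$ such that, for $\kappa'>\kappa_c'$, we have $\Kc=\emptyset$ and $\Dc=[\ux,\ell]\cup[x^*,\infty)$ with $\ux<\ell<x^*$.
\item[(iii)] For all $\kappa'<\kappa_c'$ close enough to $\kappa'_c$, case (ii)(b) of Theorem \ref{main} holds with
\[
\ux<\ell<s_0<s<x_p<x^*.
\]
\end{enumerate}
\end{Proposition}

\begin{Remark}
The proof of concavity in \cite{BCLW} uses the affine dynamics and the convex constraint set, which allow two controlled paths to be averaged. This works until one of the paths is absorbed at $\ux$. To continue beyond that time, one needs the concavity inequality between $\ux$ and another point, which is part of the claim. The analysis below does not use that proposition.
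\end{Remark}

\section{Sensitivity analysis and regulatory implications}\label{sensitivity}

\subsection{The baseline parameters}

The baseline of \cite[Section 4.1]{BCLW} is the one-asset model with
\begin{equation}\label{base}
\begin{gathered}
r=0.02,\quad \mu=0.04,\quad r_L=0.01,\quad \mu_L=0.03,\quad \rho=0.12,\\
\sigma=0.08,\quad \sigma_L=0.03,\quad c=0.2,\quad \kappa=0.01,\quad \kappa'=0.02,\\
(a_1,a_2,a_3)=(0.045,0.05,0.30),\quad \ux=0.02.
\end{gathered}
\end{equation}
It satisfies \eqref{explicit}, and its issuance costs are already small enough for early recapitalization.

\begin{Proposition}\label{baseline}
For the parameters \eqref{base}, $\Kc=[0.02,s]$ with $0.08<s<0.168$. In particular, $v$ is not concave, and the inclusion $\Kc\subset\{\ux\}$ asserted in \cite[Theorem 3.1(ii)]{BCLW} is false.
\end{Proposition}

The bank thus raises equity while it still holds more than four times the required buffer. The proof uses only estimates that can be checked by hand.

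\subsection{Delegating the distress threshold}

Section 4.4 of \cite{BCLW} lets the bank choose its threshold on a grid, and the response correspondence over a continuum of thresholds is left there for future work. For a given floor $\ux$, it is an interval.

\begin{Proposition}\label{delegation}
Suppose $\max_Ig>0$. Let $\tilde v$ be the value function for a threshold $\ux'>\ux$. Then $\tilde v\le v$ on $[\ux',\infty)$, and:
\begin{enumerate}
\item[(i)] if $\ux'\le x_\circ$, then $\tilde v=v$ on $[x_\circ,\infty)$;
\item[(ii)] if $\ux'>x_\circ$, then $\tilde v<v$ on $[\ux',\infty)$.
\end{enumerate}
For a bank starting at $x\ge x_\circ$, the optimal thresholds in $[\ux,x]$ are therefore exactly the points of $[\ux,x_\circ]$.
\end{Proposition}

A regulator can raise the threshold up to $x_\circ$ at no cost to the shareholders of such a bank, and any further increase is costly. A higher threshold never increases $v$, so the gains from delegation reported in \cite[Section 4.4]{BCLW} are not a property of the exact value function. A bank that may issue only at its threshold is in a different position. In the recapitalization regime, starting from $x\ge s$, it attains $v(x)$ by choosing the threshold $s$.

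\subsection{Issuance costs and the solvency requirement}

The computations in \cite[Sections 4.2 and 4.5]{BCLW} suggest that costlier equity lowers the preferred trigger and that a tighter solvency rule delays dividends. Both effects hold for the optimal policy, in the following form.

\begin{Proposition}\label{statics}
Consider two problems that satisfy Assumption \ref{ass} and $\max_Ig>0$, and mark the second by tildes.
\begin{enumerate}
\item[(i)] Suppose they differ only in their issuance costs, with $(\kappa,\kappa',\kappa_f)\le(\tilde\kappa,\tilde\kappa',\tilde\kappa_f)$ componentwise and at least one inequality strict. If the second is in the recapitalization regime, so is the first. Moreover, $x^*<\tilde x^*$ and $\tilde s\le s$, with $\tilde s<s$ whenever $s>\ux$.
\item[(ii)] Suppose they are one-asset models that differ only in $a_1<\tilde a_1<(\mu-r)/(\rho-r)$. Then $x^*\le\tilde x^*$.
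\end{enumerate}
\end{Proposition}

\section{Appendix}\label{appendix}

\subsection*{Proof of Proposition \ref{shape}}

We begin with two lemmas on equation \eqref{ode}.

\begin{Lemma}\label{compare}
Let $D$ be the difference of two solutions of \eqref{ode} on an interval containing $t$, and suppose $D(t)>0$. If $D'(t)\le0$, then $D>0$ and $D'<0$ to the left of $t$. If $D'(t)\ge0$, then $D>0$ and $D'>0$ to the right of $t$.
\end{Lemma}

\begin{proof}
The function $F$ is Lipschitz in $(a,p)$ and strictly increasing in $a$. Hence $D''=\alpha D+\beta D'$ with locally bounded measurable $\alpha>0$ and $\beta$. With $P=\exp(-\int\beta)$ we get $(PD')'=\alpha PD$, so $PD'$ is strictly increasing as long as $D>0$. On the relevant side of $t$ this gives the stated sign of $D'$. Thus $D$ grows as we move away from $t$, and it cannot vanish.
\end{proof}

The second lemma shows that the sign of the curvature is governed by $g$, although the volatility is controlled.

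\begin{Lemma}\label{curvature}
Let $f\not\equiv0$ solve \eqref{ode}, and put $h=\rho_Lf-b^*(f')^+$. Then
\begin{equation}\label{lambda}
f''=\lambda h,\qquad \frac2{\max_{U(x)}\Sigma(x,\cdot)}\le\lambda(x)\le\frac2{\min_{U(x)}\Sigma(x,\cdot)},
\end{equation}
for a measurable $\lambda$. There is a positive locally Lipschitz function $R$ such that
\begin{equation}\label{Rh}
(Rh)'=-R\,\big[g'(f')^++\rho_L(f')^-\big]\quad\text{a.e.}
\end{equation}
If $t\in[\ux,\hat x]$ and $h(t)\ge0$, then $f''\ge0$ on $[\ux,t]$ and $f''>0$ on $[\ux,\min(t,\check x))$.
\end{Lemma}

\begin{proof}
Every numerator in \eqref{ode} is at least $2h$, with equality when $u$ maximizes the drift. Treating $h\ge0$ and $h<0$ separately gives \eqref{lambda}. The function $h$ is locally Lipschitz, and since $(b^*)'=g'+\rho_L$,
\[
h'=-g'(f')^+-\rho_L(f')^--b^*\mathbf 1_{\{f'>0\}}\lambda h\quad\text{a.e.}
\]
So \eqref{Rh} holds with $R=\exp\int b^*\mathbf 1_{\{f'>0\}}\lambda$. It follows that $Rh$ is nonincreasing on $[\ux,\hat x]$. If it were constant on a subinterval of $[\ux,\check x]$, then $f'=0$ there. By \eqref{lambda} we would also have $f=0$ there, and hence $f\equiv0$. Thus $Rh$ is strictly decreasing on $[\ux,\check x]$, and the last claim follows.
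\end{proof}

\begin{proof}[Proof of Proposition \ref{shape}]
Let $h$ be associated with the solution that defines $w_d$ on $[\ux,d]$. Then $h(d)=0$, so $w_d$ is $C^2$. Part (ii) follows from Lemma \ref{curvature} with $t=d=\hat x$.

For (i), let $(a,d]$ be the largest subinterval of $(\check x,d]$ ending at $d$ on which $w_d'>0$. By \eqref{Rh}, $Rh$ is nondecreasing there and strictly increasing near $d$. Hence $h<0$ and $w_d'>1$ on $[a,d)$, which forces $a=\check x$. Let $\iota_d$ be the largest zero of $h$ in $[\ux,\check x]$, or $\ux$ if there is none. Then $w_d''<0$ on $(\iota_d,d)$, and Lemma \ref{curvature} gives $w_d''>0$ on $[\ux,\iota_d)$.

For (iii), part (i) gives $w_{d'}'>1=w_d'$ on $[d,d')$. Hence, for $x\ge d$,
\[
w_{d'}(x)-x\le g(d')/\rho_L<g(d)/\rho_L=w_d(x)-x.
\]
Lemma \ref{compare}, applied to $w_d-w_{d'}$ at $t=d$, extends both inequalities to $[\ux,d]$.
\end{proof}

\subsection*{Proof of Proposition \ref{barrier}}

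\begin{proof}
The map $d\mapsto w_d$ is continuous in $C^1$ on compact sets, so both gaps are continuous. We have
\begin{equation}\label{hump}
w_d(x)-w_d(z)+C(x,z)=\delta x+\phi-\int_x^z(w_d'-k).
\end{equation}
By Proposition \ref{shape}(iii), $\Gl$ is strictly decreasing and $\Gi$ is nonincreasing. If $\Gi(d)\le0$, every minimizing pair has $x<z$, because $\delta x+\phi>0$. Then $\Gi(d')<\Gi(d)$ for all $d'>d$. So $\Gamma$ has at most one zero.

By Proposition \ref{shape}(ii), $\Gl(\hat x)=g(\hat x)/\rho_L>0$ and $\Gi(\hat x)=\delta\ux+\phi>0$. Let $x_+$ be the zero of $g$ in $(\hat x,\infty)$. Then $w_{x_+}(x_+)=x_+$, and $w_{x_+}'>1$ just to the left of $x_+$, so $\Gl(x_+)<0$. Hence $\Gamma$ vanishes in $(\hat x,x_+)$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We use a standard verification argument. Call a function \emph{piecewise $C^2$} if $I$ splits into finitely many intervals on whose closures it is $C^2$.

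\begin{Lemma}\label{verify}
Let $V\in C^1(I)$ be piecewise $C^2$. Suppose that
\begin{equation}\label{super}
V\ge x,\qquad V'\ge1,\qquad V\ge\Hc V,\qquad \rho_LV\ge\max_{u\in U(x)}\Lc^uV,
\end{equation}
the last inequality holding outside a finite set. Then $v\le V$.
\end{Lemma}

\begin{proof}
Fix a strategy. Since $V'$ is locally Lipschitz, It\^o's formula applies. Since $\Sigma>0$, the occupation formula shows that before $T$ the state spends no time in the exceptional set. Let $\theta=T\wedge\zeta_j$, where the bounded stopping times $\zeta_j\uparrow\infty$ localize the integrals. With $Z^c$ the continuous part of $Z$,
\begin{equation}\label{ito}
\begin{aligned}
V(x)=\E_x\Big[&e^{-\rho_L\theta}V(X_\theta)+\int_0^\theta e^{-\rho_Lt}(\rho_LV-\Lc^{u_t}V)(X_t)\,dt\\
&+\int_0^\theta e^{-\rho_Lt}V'(X_t)\,dZ^c_t-\sum_{0\le t\le\theta}e^{-\rho_Lt}\big(V(X_t)-V(X_{t-})\big)\Big].
\end{aligned}
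\end{equation}
A lump dividend lowers $V$ by at least its size, and an issue raises $V$ by at most its cost. Also $V(X_\theta)\ge\ux\,\mathbf 1_{\{\theta=T\}}$. So $V(x)$ dominates the expected payoff collected up to $\theta$. Let $j\to\infty$ and apply monotone convergence to each of the three terms of the payoff.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For an affine function $A(x)=a+px$ with $p>0$,
\begin{equation}\label{line}
\rho_LA(x)-\max_{u\in U(x)}\Lc^uA(x)=\rho_La-p\,g(x).
\end{equation}
If $\max_Ig\le0$, then $V(x)=x$ satisfies \eqref{super}, which proves the first claim. Suppose from now on that $\max_Ig>0$. We construct a function $V$ by the formulas in the statement, check \eqref{super}, and show that $V$ is attained.

\medskip\noindent\emph{Step 1: preliminary facts.}
Since $\Gamma(x^*)=0$, we have $w\ge x$ and $w\ge\Hc w$ on $I$. The derivative $w'$ increases strictly on $[\ux,\iota]$ and decreases strictly to $1$ on $[\iota,x^*]$. On $[x^*,\infty)$, \eqref{line} gives $\rho_Lw-\max_u\Lc^uw=g(x^*)-g\ge0$.

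If a solution $f$ of \eqref{ode} is tangent to $A$ at $t$, its function $h$ equals \eqref{line} at $t$. Since $g$ is nondecreasing on $[\ux,\check x]$, we obtain the implication
\begin{equation}\label{tangent}
t\le\check x\ \text{ and }\ f''(t)>0\quad\Longrightarrow\quad \rho_LA-\max_u\Lc^uA>0\ \text{ on }[\ux,t].
\end{equation}

\medskip\noindent\emph{Step 2: the liquidation regime.}
Here $\Gl(x^*)=0$. We have $w'<1$ on $[\ux,\ell)$ and $w'>1$ on $(\ell,x^*)$. So $\ell$ is the unique minimizer of $w-x$, and $w(\ell)=\ell$. Put $V=x$ on $[\ux,\ell]$ and $V=w$ on $[\ell,\infty)$.

If $\ell>\ux$, then $w'(\ell)=1$ and $\ell<\iota$. Hence $V$ is $C^1$, and \eqref{tangent} gives the last inequality of \eqref{super} below $\ell$. The first two inequalities are clear, and $V>x$ exactly on $(\ell,\infty)$.

On $[\ell,\infty)$ we have $V-\Hc V\ge\Gi(x^*)>0$. Let $x<\ell$. For $z\in[x,\ell]$ we have $V(x)-V(z)+C(x,z)\ge\delta x$. For $z>\ell$,
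\[
V(x)-V(z)+C(x,z)=(k_0-1)(\ell-x)+w(\ell)-w(z)+C(\ell,z)\ge\Gi(x^*).
\]
So $V>\Hc V$ on $I$.

\medskip\noindent\emph{Step 3: the recapitalization regime above $s$.}
Let $(x,z)$ attain $\Gi(x^*)=0$. By \eqref{hump}, $x<z$ and $w'(\iota)>k$. So $x_p$ is well defined and $s\le\iota$. The point $z$ maximizes $w(z)-kz$ on $[x,x^*]$, and $z\ne x^*$ because $w'(x^*)<k$. The only interior local maximum of this function is $x_p$, so $z=x_p$.

Next, $x$ minimizes $w(x)-k_0x$ on $[\ux,x_p]$. As $w'<k_0$ on $[\ux,s)$ and $w'>k_0$ on $(s,x_p]$, we get $x=s$. Thus $(s,x_p)$ is the only minimizing pair. Consequently $w(s)=\Lambda(s)$, we have $w>\Hc w$ on $(s,\infty)$, and
\begin{equation}\label{target}
x_p\text{ is the unique maximizer of }w(z)-kz\text{ on }[s,\infty).
\end{equation}
Put $V=w$ on $[s,\infty)$. All of \eqref{super} holds there. If $s=\ux$, then $\Lambda(\ux)=w(\ux)\ge\ux$, and the construction is complete.

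\medskip\noindent\emph{Step 4: the recapitalization regime below $s$.}
Let $s>\ux$. Then $w'(s)=k_0$ and $s<\iota$. The line $\Lambda$ has slope $k_0$, so $w$ is tangent to it at $s$. By \eqref{tangent},
\begin{equation}\label{Lsuper}
\rho_L\Lambda-\max_u\Lc^u\Lambda>0\quad\text{on }[\ux,s].
\end{equation}
In case (a), put $V=\Lambda$ on $[\ux,s]$. Since $k_0>1$, we have $V>x$ except possibly at $\ux$.

In case (b), \eqref{Lsuper} and Lemma \ref{curvature} show that $f_t''>0$ on $[\ux,t]$ for every $t\in[\ux,s]$. Hence $f_t>\Lambda$ and $f_t'<k_0$ on $[\ux,t)$. For $t<t'\le s$, Lemma \ref{compare} applied at $t$ gives $f_{t'}>f_t$ on $[\ux,t]$. Let
\[
G(t)=\min_{\ux\le x\le t}\{f_t(x)-x\},\qquad t\in[\ux,s].
\]
This function is continuous. It is strictly increasing, by the preceding inequality and because, for $x\in(t,t']$,
\[
f_{t'}(x)-x\ge\Lambda(x)-x>\Lambda(t)-t\ge G(t).
\]
Now $G(\ux)=\Lambda(\ux)-\ux<0$. Since $f_s=w$ on $[\ux,s]$, we also have $G(s)\ge\Gl(x^*)\ge0$. So $G$ has a unique zero $s_0\in(\ux,s]$. The function $f_{s_0}-x$ is strictly convex on $[\ux,s_0]$ and has positive slope at $s_0$. Its minimizer $\ell$ is therefore unique, $\ell<s_0$, and $1<f_{s_0}'<k_0$ on $(\ell,s_0)$. Put
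\[
V=x\ \text{ on }[\ux,\ell],\qquad V=f_{s_0}\ \text{ on }[\ell,s_0],\qquad V=\Lambda\ \text{ on }[s_0,s].
\]
If $\ell>\ux$, then $f_{s_0}'(\ell)=1$, and \eqref{tangent} applies below $\ell$.

In both cases $V$ is $C^1$ on $I$. On $[\ux,s]$ it is convex, with $1\le V'\le k_0$ and $V\ge x$, and it satisfies the last inequality of \eqref{super}. For $x\le s$, the map $z\mapsto V(z)-kz$ is decreasing on $[x,s]$. With \eqref{target} this yields
\[
\Hc V(x)=\max\{V(x)-\delta x-\phi,\ \Lambda(x)\}.
\]
By convexity $V\ge\Lambda$ on $[\ux,s]$. Equality holds on all of $[\ux,s]$ in case (a), and exactly on $[s_0,s]$ in case (b). So $V\ge\Hc V$, the set $\{V=\Hc V\}$ is as stated, and $x_p$ is the only optimal target on that set.

In every regime, Lemma \ref{verify} now gives $v\le V$. The construction also shows that
\begin{equation}\label{Vw}
V\le w\quad\text{on }I.
\end{equation}

\medskip\noindent\emph{Step 5: attainment.}
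The bank waits on $(x_\circ,x^*]$, and in case (ii)(b) also on $(\ell,s_0)$. On these intervals $\rho_LV=\max_u\Lc^uV$. A Borel maximizer $u^*$ exists by measurable selection, since $U$ is continuous and compact-valued. The resulting drift and variance are bounded and Borel, and the variance is bounded away from zero.

A one-dimensional equation with such coefficients has a weak solution \cite[Section 5.5]{KS}. Reflection at $x^*$ is obtained by extending the variance evenly and the drift oddly about $x^*$, folding the solution, and using Tanaka's formula. On an enlarged space, we recover $(N,W)$ by adding independent Brownian motions in the directions orthogonal to the driving noise. Concatenating these solutions at the issuance times defines the strategy in (iv).

Between two issues, the state must reach the midpoint of $(s,x_p)$ and then leave this interval. There the coefficients are bounded and no dividends are paid. So there is a constant $\vartheta<1$ with
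\[
\E\big[e^{-\rho_L(\tau_{i+1}-\tau_i)}\mid\mathcal F_{\tau_i}\big]\le\vartheta\quad\text{on }\{\tau_i<\infty\}.
\]
Hence $\tau_i\uparrow\infty$, and the discounted issuance costs are integrable. In \eqref{ito} the $dt$ term vanishes, each dividend lowers $V$ by exactly its size, and each issue raises $V$ by exactly its cost. Also $V(X_T)=\ux$ if $T<\infty$. After time $0$ the state stays in $[\ux,x^*]$, where $V$ is bounded. Letting $j\to\infty$ shows that the discounted dividends are integrable and that the payoff is $V(x)$. Thus $v=V$, and (i)--(iii) follow from the construction.

Finally, fix a filtered probability space and $\varepsilon>0$. Keep the same rules for dividends, issues and liquidation. Record the state at time $0$ after any initial transaction, after each issue, and whenever it has moved by $\varepsilon$ from the last recorded value $\bar x$. In between, hold
\[
u_t=\min(1,X_t/\bar x)\,u^*(\bar x),
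\]
which lies in $U(X_t)$ by \eqref{Ucont}. Between recording times the coefficients are Lipschitz, so the reflected equation has a strong solution. They are also uniformly bounded, so the recording times do not accumulate and the bound with $\vartheta$ still holds. Since $V''$ is uniformly continuous on each waiting interval,
\[
|(\rho_LV-\Lc^{u_t}V)(X_t)|\le\omega(\varepsilon)
\]
for a deterministic $\omega$ with $\omega(0+)=0$. By \eqref{ito}, the payoff is at least $V(x)-\omega(\varepsilon)/\rho_L$.
\end{proof}

\subsection*{Proof of Theorem \ref{criterion}}

\begin{proof}
If $\check x=\ux$, then $x_\circ=\iota=\ux$, which proves (i).

For (ii), fix $d>\hat x$. As $(\kappa',\kappa_f)\to0$, we have $k\to1$ and $\delta,\phi\to0$. Since $w_d'>1$ on $[\hat x,d)$, \eqref{hump} shows that eventually $\Gi(d)<0$, and so $x^*<d$. Thus $x^*\to\hat x$, and $w\to w_{\hat x}$ in $C^1$ on compact sets. In particular $\Gl(x^*)\to g(\hat x)/\rho_L>0$, so the recapitalization regime eventually holds. By \eqref{target},
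\[
\Lambda(\ux)\ge w(x^*)-C(\ux,x^*)\longrightarrow\ux+g(\hat x)/\rho_L,
\]
so we are eventually in case (a). For $a\in[\ux,\check x)$, Proposition \ref{shape}(ii) gives $\max_{[\ux,a]}w_{\hat x}'<1$. Hence eventually $s\ge a$. As $s\le\check x$, we conclude that $s\to\check x$.
\end{proof}

\subsection*{Proof of Proposition \ref{five}}

\begin{proof}
Let $\bar g=\sup_{x>0}g(x)$. Since $\bar u(x)\le x/a_1$, we have $b^*(0+)=r-r_L<0$ and $\max_{U(x)}\Sigma=O(x^2)$ as $x\downarrow0$. Choose $\eta,c_0>0$, independent of $\ux$ and of the costs, such that
\[
-2b^*(x)\big/\max_{U(x)}\Sigma(x,\cdot)\ge c_0/x^2\qquad\text{on }(0,\eta].
\]
Then $g<0$ on $(0,\eta]$. For $\ux<\eta/2$ it follows that $\max_Ig=\bar g$ and $\hat x>\eta$. We claim that, for all small enough $\ux$,
\begin{equation}\label{claim}
d>\hat x\ \text{ and }\ \Gl(d)\ge0\quad\Longrightarrow\quad w_d'(\ux)<1.
\end{equation}
Suppose instead that $w_d'(\ux)\ge1$. Then $w_d'\ge1$ on $I$ by Proposition \ref{shape}(i), and so $0<w_d\le x+\bar g/\rho_L$. By \eqref{lambda}, $w_d''\ge c_0w_d'/x^2$ on $[\ux,\eta]$. Therefore
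\[
\eta+\bar g/\rho_L\ge\int_{\eta/2}^\eta w_d'\ge\frac\eta2\exp\Big(\frac{c_0}{\ux}-\frac{2c_0}\eta\Big).
\]
This is impossible for $\ux$ below some $\varepsilon>0$, which proves \eqref{claim}. Taking $d=x^*$ gives $x_\circ>\ux$, which is (i).

Let $d_0$ be the unique zero of $\Gl$. It does not depend on the costs. By \eqref{hump}, $\Gi(d_0)$ is continuous and strictly increasing in $\kappa'$. It is negative for small $\kappa'$, and positive once $k>\max w_{d_0}'$. Let $\kappa_c'$ be its zero. For $\kappa'>\kappa_c'$ we have $x^*=d_0$ and the liquidation regime holds. With (i), this proves (ii).

At $\kappa'=\kappa_c'$ both gaps vanish at $x^*=d_0$. By \eqref{claim}, $w-x$ attains its minimum $0$ at a point $\ell_0>\ux$ with $w'(\ell_0)=1$, and $\ell_0<s$. Strict convexity gives $\Lambda(\ell_0)<w(\ell_0)=\ell_0$, and hence $\Lambda(\ux)<\ux$. So case (ii)(b) holds, with $s_0=s$ and $f_{s_0}'(\ux)=w'(\ux)<1$.

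For $\kappa'<\kappa_c'$ we have $x^*<d_0$. Then $\Gl(x^*)>0$, and the recapitalization regime holds. Now $x^*$ is the unique zero, and $(s,x_p)$ the unique minimizer, of functions that are jointly continuous in their arguments and in $\kappa'$. These points stay in a compact set, so they converge to their values at $\kappa_c'$ as $\kappa'\uparrow\kappa_c'$. Hence $\Lambda(\ux)<\ux$ for $\kappa'$ near $\kappa_c'$. The unique zero $s_0$ of $G$ converges for the same reason. So the inequality $f_{s_0}'(\ux)<1$ persists, which gives $\ell>\ux$. Finally, $G(s)\ge\Gl(x^*)>0$ gives $s_0<s$.
\end{proof}

\subsection*{Proof of Proposition \ref{baseline}}

\begin{proof}
For \eqref{base} we have $\rho_L=0.09$, $\phi=0$, $k=1/0.98<1.0205$, and $\delta<2.1\cdot10^{-4}$. Also
\[
g(x)=\min\Big(0.01+\frac{31}{90}x,\ \frac{2.2-x}{30}\Big),\qquad \check x=\hat x=\frac{57}{340}\in(0.167,0.168).
\]
Since $c>0$, we have $\Sigma(x,u)\le0.0064\,\bar u(x)^2+0.0009\,x^2$ on $U(x)$. Because $\Gi(x^*)\ge0$,
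\begin{equation}\label{b1}
\int_x^z(w'-k)\le\delta x\qquad\text{for }\ux\le x\le z.
\end{equation}
At points of $[\ux,x^*]$ where $w'\ge0$, the function $h$ of Lemma \ref{curvature} is
\begin{equation}\label{b2}
h=\rho_L(w-x)-g-b^*(w'-1),
\end{equation}
and $b^*=g+\rho_Lx>0$ on $[\ux,x^*]$.

\medskip\noindent\emph{Step 1: $x^*<0.7$.}
Suppose $x^*\ge0.7$. On $[0.2,0.7]$ we have $w'\ge1$ and $\rho_L(w-x)\le g(x^*)$. So \eqref{b2} gives $h\le g(x^*)-g(x)\le-(0.7-x)/30$. On this interval $\bar u\le5.5$ and $\Sigma\le0.2$, so \eqref{lambda} gives $w''\le-(0.7-x)/3$. Hence $w'(x)\ge1+(0.7-x)^2/6$, which exceeds $1.026$ on $[0.2,0.3]$. Then
\[
\int_{0.2}^{0.3}(w'-k)>5\cdot10^{-4}>0.2\,\delta,
\]
contradicting \eqref{b1}.

\medskip\noindent\emph{Step 2: case (ii)(a) holds.}
By Step 1, $g(x^*)>0.05$. Since $\delta<k-1$, for $x\in[\ux,x^*]$ we have
\[
\rho_L\big(w(x^*)-C(x,x^*)-x\big)\ge g(x^*)-\rho_L(k-1)x^*>0.0487.
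\]
As $w\ge\Hc w$, it follows that $\rho_L(w-x)>0.0487$ on $[\ux,x^*]$. So $\Gl(x^*)>0$, and the recapitalization regime holds. The same estimate and \eqref{target} give $\Lambda(\ux)>\ux$. Thus $\Kc=[\ux,s]$, with $s\le\check x<0.168$.

\medskip\noindent\emph{Step 3: $s>0.08$.}
On $[\ux,0.1]$ we have $g<0.04445$, $b^*<0.0535$ and $\Sigma<0.032$. At every point of this interval where $0\le w'\le1.03$, \eqref{b2} and \eqref{lambda} give
\[
h>0.0487-0.04445-0.03\cdot0.0535>0.0026,\qquad w''>0.16.
\]
Suppose $s\le0.08$. Since $w'(s)\ge k_0$, we get $w'(x)\ge\min\{1.03,\ k_0+0.16(x-s)\}$ on $[s,0.1]$. As $k_0+0.16\cdot0.02<1.03$, this implies $w'(x)\ge k_0+0.16(x-0.08)$ on $[0.08,0.1]$. Therefore
\[
\int_{0.08}^{0.1}(w'-k)\ge3.2\cdot10^{-5}-0.02\,\delta>0.08\,\delta,
\]
again contradicting \eqref{b1}.
\end{proof}

\subsection*{Proof of Proposition \ref{delegation}}

\begin{proof}
The restriction of $v$ to $[\ux',\infty)$ satisfies \eqref{super}, so $\tilde v\le v$ by Lemma \ref{verify}. From $x\ge x_\circ$, the optimal strategy never operates below $x_\circ$. If $\ux'\le x_\circ$, it remains available with the same payoff, because liquidation at $x_\circ$ yields $x_\circ$ under either threshold. This proves (i).

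Let $\ux'>x_\circ$. On $[\ux',\infty)$ we have $v=w$, $w>x$ and $w>\Hc w$. If $g\le0$ there, then $\tilde v=x<v$. Otherwise the new problem has a barrier $\tilde x^*>\ux'$, and its trial functions are the restrictions of the $w_d$ with $d\ge\max(\hat x,\ux')$. If $\ux'\ge x^*$, then $\tilde x^*>x^*$. If $\ux'<x^*$, both new gaps are positive at $x^*$, so again $\tilde x^*>x^*$. By \eqref{Vw} and Proposition \ref{shape}(iii),
\[
\tilde v\le w_{\tilde x^*}<w_{x^*}=v\quad\text{on }[\ux',\infty).\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{statics}}

\begin{proof}
(i) We have $C(x,z)<\tilde C(x,z)$ for $\ux\le x\le z$. Hence $\Gi(\tilde x^*)<0\le\Gl(\tilde x^*)$, where the gaps are those of the first problem. It follows that $x^*<\tilde x^*$ and $\Gl(x^*)>0$, so the first problem is in the recapitalization regime. By Proposition \ref{shape}(iii), $w>\tilde w>0$ and $w'<\tilde w'$ on $[\ux,x^*]$.

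It remains to exclude the case where $\tilde s\ge s$ and $\tilde s>\ux$. In that case $w'(\tilde s)\ge1$, and $\tilde w''(\tilde s)>0$, so $\rho_L\tilde w-b^*\tilde w'>0$ at $\tilde s$. Then $\rho_Lw-b^*w'>0$ at $\tilde s$ as well. This is immediate if $b^*(\tilde s)<0$, and otherwise it follows from the two inequalities above. So $s\le\tilde s\le\iota$, and $w'(\tilde s)\ge k_0$.

Equation \eqref{ode} is positively homogeneous, so $D=w/k-\tilde w/\tilde k$ is a difference of two solutions on $[\ux,x^*]$. We have $D(\tilde s)>0$ and
\[
D'(\tilde s)\ge k_0/k-\tilde k_0/\tilde k=\tilde\kappa\tilde\kappa'-\kappa\kappa'\ge0.
\]
By Lemma \ref{compare}, $D'>0$ on $(\tilde s,x^*]$. In particular $\tilde w'(x^*)<\tilde k$. Since $x^*>\hat x\ge\tilde\iota$, this gives $\tilde x_p<x^*$. Therefore
\[
\int_{\tilde s}^{\tilde x_p}\Big(\frac{w'}k-1\Big)>\int_{\tilde s}^{\tilde x_p}\Big(\frac{\tilde w'}{\tilde k}-1\Big)=\tilde\kappa\tilde\kappa'\tilde s+\tilde\kappa_f\ge\frac{\delta\tilde s+\phi}k.
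\]
By \eqref{hump}, this contradicts $\Gi(x^*)=0$.

(ii) In both problems $g$ is strictly increasing where the solvency constraint binds. So both barriers lie where the liquidity constraint binds. There $g$ and $\tilde g$ are given by the same strictly decreasing affine function $g_0$. The second problem has fewer strategies, so
\[
g_0(x^*)=\rho_L\lim_{x\to\infty}(v(x)-x)\ge\rho_L\lim_{x\to\infty}(\tilde v(x)-x)=g_0(\tilde x^*).
\]
Hence $x^*\le\tilde x^*$.
\end{proof}

\end{document}
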